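# A SHORT CONVERGENCE PROOF FOR THE PRECONDITIONED PROXIMAL ALGORITHM IN VARIATIONAL PHASE RETRIEVAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Chang, Marchesini, Lou and Zeng for their phase retrieval algorithm P³ALM. If the subproblems are solved exactly, and the stepsizes are bounded and stay uniformly above explicit thresholds, then the iterates have finite length and converge to a critical point. One argument covers their three data fitting terms, with no regularization or with $L^0$, $L^1$ or total variation regularization, and any positive definite preconditioner. It uses neither the Kurdyka–Łojasiewicz inequality nor subdifferential calculus. The only imported result is a finiteness property of planar sets, which follows from the Tarski–Seidenberg theorem, or from the o-minimality of the exponential in the Poisson case. Scalar examples show that the stepsize conditions as originally printed need correction.

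**Key words.** Phase retrieval; Proximal alternating linearized minimization; Global convergence; Moreau envelope; Finite length.

**AMS subject classifications.** 49N45, 65K10, 90C26, 14P10

## 1. Introduction.

Phase retrieval asks for a signal $u\in\mathbb C^n$ whose intensities match the data $f\in\mathbb R^m_+$, that is,

$$|\mathcal Au|^2\approx f,$$

where $\mathcal A:\mathbb C^n\to\mathbb C^m$ is linear. Chang *et al.* [8] introduced two variational models for this problem, LSPR and Reg-LSPR, together with the Partially Preconditioned Proximal Alternating Linearized Minimization algorithm (P³ALM). Their main result [8, Theorems 5 and 6] asserts that the whole sequence of iterates converges to a critical point. (Statement numbers refer to the preprint version of [8].)

The proof in [8] follows the standard route of Attouch, Bolte and coauthors [1, 2, 3, 7], which was also taken for other phase retrieval algorithms in [12, 15]. One verifies sufficient decrease, a bound on a limiting subgradient, and a continuity condition. One then invokes two substantial theorems. The first says that the nonsmooth objective satisfies the Kurdyka–Łojasiewicz (KL) inequality; its proof in [5] uses stratifications and a projection formula for subgradients. The second converts this local inequality into finite length, by means of a concave desingularizing function and either a trapping induction [3] or a uniformization over the cluster set [7].

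We replace both theorems by a direct comparison. On each sublevel set of the objective we select a point that maximizes the Moreau envelope [14]. The selected points have bounded variation as the level decreases. A single chain of inequalities, (3.5) below, then bounds the length of the iterates in terms of that variation.

Selecting a least steep point at each level is an old idea. It is the *talweg* behind Kurdyka's proof of his inequality [13], developed by Bolte *et al.* [6] and applied to continuous trajectories in [9, Theorem 4.4] and [10, Lemma 7.2]. These works are the closest to ours. They differentiate along the selected curve and integrate a bound on the slope. To our knowledge, the new step here is to select by the Moreau envelope and compare two consecutive levels directly, so that the selection need not even be continuous. The descent computation is the usual one for proximal steps [7, 8], and the final summation is as in [1, 3].

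The contributions are as follows.

1) We prove convergence for both models at once (Theorem 1), for exact subproblem solutions and stepsizes satisfying (2.4). For the preconditioner $M=\mathcal A^*\mathcal A$ of [8] and constant stepsizes $c,d$, this condition reads $c>\sigma/2$, $d>\sigma$, with $c>\sigma$ for a nonconvex regularizer. These are the thresholds of [8, Lemmas 4.1 and 4.3].

2) We show by examples that Theorems 5 and 6 of [8] are false if read literally. The stepsizes cannot be allowed to grow arbitrarily, the threshold for $c$ must scale with $M$, and the $L^0$ case needs a larger threshold than the convex case. Condition (2.4) makes these corrections. It also keeps the stepsizes a fixed distance from the thresholds, as is required in the result of [7] on which [8] relies.

Section 2 recalls the models and the algorithm, Section 3 gives the convergence analysis, Section 4 contains the examples, and Section 5 concludes. Routine verifications are in Appendix A.

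## 2. Models and algorithm.

We regard complex spaces as real Euclidean spaces, with $\langle v,w\rangle=\Re(v^*w)$.

### 2.1. Models.

Fix $\sigma,\lambda>0$ and write $x=(u,z)\in\mathbb C^n\times\mathbb C^m$. The Reg-LSPR objective is

$$\mathcal G(x)=\lambda\mathcal R(u)+\mathcal H(u,z)+\mathcal B(z),\qquad \mathcal H(u,z)=\frac\sigma2\|z-\mathcal Au\|^2, \tag{2.1}$$

and LSPR is the case $\mathcal R\equiv0$. The data fitting term $\mathcal B(z)$ is one of

$$\underbrace{\tfrac12\big\||z|-\sqrt f\big\|^2}_{\text{AGM}},\qquad \underbrace{\tfrac12\sum_j\big(|z_j|^2-f_j\log|z_j|^2\big)}_{\text{IPM}},\qquad \underbrace{\tfrac12\big\||z|^2-f\big\|^2}_{\text{IGM}},$$

with $0\log0=0$ and $\log 0=-\infty$. Each is proper, lower semicontinuous (l.s.c.), bounded below and coercive.

The regularizer $\mathcal R:\mathbb C^n\to[0,+\infty]$ is any proper l.s.c. semialgebraic function. This includes $\|u\|_0$, $\|u\|_1$ and total variation (TV), with or without the constraint that $u$ be real or nonnegative.

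A point $\bar x$ is *critical* if the limiting subdifferential of $\mathcal G$ at $\bar x$ contains $0$. We will prove the stronger property that, for some $L>0$,

$$\mathcal G(y)\ge\mathcal G(\bar x)-L\|y-\bar x\|^2\quad\text{for all }y. \tag{2.2}$$

By definition, (2.2) makes $0$ a Fréchet subgradient, and hence a limiting subgradient.

### 2.2. The algorithm.

Let $M$ be Hermitian positive definite and put $\|v\|_M^2=\langle Mv,v\rangle$. From any $x^0$, P³ALM generates $x^k=(u^k,z^k)$ by

$$\begin{aligned}
u^{k+1}&\in\arg\min_u\ \lambda\mathcal R(u)+\langle\nabla_u\mathcal H(u^k,z^k),u\rangle+\tfrac{c^k}2\|u-u^k\|_M^2,\\
z^{k+1}&\in\arg\min_z\ \mathcal B(z)+\langle\nabla_z\mathcal H(u^{k+1},z^k),z\rangle+\tfrac{d^k}2\|z-z^k\|^2.
\end{aligned} \tag{2.3}$$

These are the preconditioned gradient and proximal steps of [8, (3.8), (3.13)], with the squares expanded. Minimizers exist by lower semicontinuity and coercivity, and any of them may be chosen. In particular, $\mathcal G(x^k)$ is finite for $k\ge1$.

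Let $\ell$ be the largest eigenvalue of $M^{-1}\mathcal A^*\mathcal A$, so that $\|\mathcal Av\|^2\le\ell\|v\|_M^2$. For $M=\mathcal A^*\mathcal A$ we have $\ell=1$. Set $\theta=0$ if $\mathcal R$ is convex and $\theta=1$ otherwise. The stepsize condition is

$$\inf_k c^k>\frac{\ell\sigma}{2-\theta},\qquad \inf_k d^k>\sigma,\qquad \sup_k\,(c^k+d^k)<\infty. \tag{2.4}$$

## 3. Convergence analysis.

Throughout, $t_k=\mathcal G(x^k)$ for $k\ge1$. We first extract two estimates from one step of the algorithm. We then show that the second estimate forces $\sum_k\sqrt{t_k-t_{k+1}}<\infty$, which the first converts into finite length.

### 3.1. One-step estimates.

**Lemma 3.1.** *Under (2.4) there are $a,L>0$ such that, for all $k\ge1$,*

$$t_k-t_{k+1}\ge a\|x^{k+1}-x^k\|^2, \tag{3.1}$$

$$\mathcal G(y)+L\|y-x^{k+1}\|^2\ge t_{k+1}-\tfrac14(t_k-t_{k+1})\quad\text{for all }y. \tag{3.2}$$

Both estimates come from adding the two minimality inequalities in (2.3); see Appendix A.1.

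### 3.2. Comparison with a selection of bounded variation.

Call a subset of a Euclidean space *definable* if it is described by a finite formula built from real polynomials, $\exp$, equalities and inequalities, logical connectives, and quantifiers over real variables. A map is definable if its graph is, and an extended-real-valued function is definable if its epigraph is. The objective $\mathcal G$ is definable, and $\exp$ is needed only for the logarithm in IPM.

The following is the only result that we import.

**Finiteness property.** *For every definable $S\subset\mathbb R^2$ there is an integer $N$ such that each section $\{t:(t,\tau)\in S\}$ is a union of at most $N$ intervals, where points count as intervals.*

If $\exp$ does not occur, this is immediate from the Tarski–Seidenberg theorem [4, Section 2.2]. That theorem describes $S$ by the signs of finitely many polynomials $P_i(t,\tau)$. For fixed $\tau$, each $P_i$ either vanishes identically or has at most $\deg P_i$ roots, so $N=1+2\sum_i\deg P_i$ works. With $\exp$, the property is Wilkie's o-minimality theorem [16] together with the uniform bound on fibers in [11, Chapter 3, §3].

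**Lemma 3.2** (Bounded variation). *Let $I\subset\mathbb R$, and let $\gamma:I\to\mathbb R^D$ be bounded and definable. Then $\sum_k\|\gamma(s_{k+1})-\gamma(s_k)\|<\infty$ for every nonincreasing sequence $\{s_k\}$ in $I$.*

The proof counts level crossings; see Appendix A.2. The next lemma is the heart of the argument.

**Lemma 3.3** (Comparison). *Let $\mathcal G:\mathbb R^D\to(-\infty,+\infty]$ be l.s.c., bounded below and definable. Let $\{x^k\}_{k\ge1}$ be a bounded sequence whose values $t_k=\mathcal G(x^k)$ are finite, nonincreasing and satisfy (3.2) for some $L>0$. Then*

$$\sum_{k\ge1}\sqrt{t_k-t_{k+1}}<\infty. \tag{3.3}$$

*Proof.* Consider the Moreau envelope

$$E(x)=\inf_y\big\{\mathcal G(y)+L\|y-x\|^2\big\}. \tag{3.4}$$

It is finite, and it is upper semicontinuous because it is an infimum of continuous functions. Fix a closed ball $K$ containing the sequence. Whenever the compact set $K_t=\{x\in K:\mathcal G(x)\le t\}$ is nonempty, the maximizers of $E$ on $K_t$ form a nonempty compact set. Let $\gamma(t)$ be its lexicographically smallest element.

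The map $\gamma$ is bounded. It is also definable, since infima, maximizers and the lexicographic order are all expressed by quantifiers and inequalities. By Lemma 3.2, the points $y^k=\gamma(t_k)$ satisfy

$$\sum_k\delta_k<\infty,\qquad \delta_k:=\|y^{k+1}-y^k\|.$$

Put $r_k=\sqrt{t_k-t_{k+1}}$. For $k\ge2$,

$$t_k-\tfrac14r_{k-1}^2\ \le\ E(x^k)\ \le\ E(y^k)\ \le\ \mathcal G(y^{k+1})+L\delta_k^2\ \le\ t_{k+1}+L\delta_k^2. \tag{3.5}$$

The four inequalities use, in order, (3.2), the fact that $x^k\in K_{t_k}$, the definition (3.4), and the fact that $y^{k+1}\in K_{t_{k+1}}$.

Thus $r_k^2\le\frac14r_{k-1}^2+L\delta_k^2$, and so $r_k\le\frac12r_{k-1}+\sqrt L\,\delta_k$. Summing over $2\le k\le j$ and moving the terms $\frac12 r_k$ to the left gives

$$\sum_{k=2}^jr_k\le r_1+2\sqrt L\sum_{k\ge2}\delta_k<\infty,$$

with a bound independent of $j$. ∎

### 3.3. Global convergence of P³ALM.

**Theorem 1.** *Let $\mathcal G$ be as in Section 2.1, let $M$ be positive definite, and let the stepsizes satisfy (2.4). Assume that $\mathcal A$ is injective, or that $\mathcal R$ is a seminorm (such as $0$, $\|\cdot\|_1$ or TV), or that $\mathcal R=\|\cdot\|_0$. Then every sequence generated by (2.3) satisfies*

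$$\sum_k\|x^{k+1}-x^k\|<\infty$$

*and converges to a critical point $\bar x$ of $\mathcal G$. Moreover, $\bar x$ satisfies (2.2).*

*Proof.* By (3.1), $\{t_k\}$ is nonincreasing. The three terms of (2.1) are bounded below, so each is bounded along $\{x^k\}_{k\ge1}$, and $t_k$ has a finite limit $t_\infty$. Coercivity of $\mathcal B$ bounds $z^k$, and the term $\mathcal H$ then bounds $\mathcal Au^k$. Hence $\{x^k\}$ is bounded if $\mathcal A$ is injective, which is automatic when $M=\mathcal A^*\mathcal A$. Appendix A.3 gives boundedness in the other two cases.

Lemma 3.3 and (3.1) now yield

$$\sum_{k\ge1}\|x^{k+1}-x^k\|\le a^{-1/2}\sum_{k\ge1}\sqrt{t_k-t_{k+1}}<\infty,$$

so $x^k$ converges to some $\bar x$. Letting $k\to\infty$ in (3.2) and using lower semicontinuity, we obtain

$$\mathcal G(y)+L\|y-\bar x\|^2\ge t_\infty\ge\mathcal G(\bar x)\quad\text{for all }y.$$

This is (2.2). ∎

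## 4. Examples on the stepsize conditions.

Theorem 5 of [8] is printed for any positive definite $M$, under the sole condition

$$c^k>\sigma/2,\qquad d^k>\sigma. \tag{4.1}$$

Theorem 6 there allows either (4.1) or $0<c^k,d^k<\sigma$. The latter appears to be a misprint for $c^k,d^k>\sigma$. The examples below explain why we use (2.4). All have $m=n=1$, $\mathcal A=\sigma=1$, the AGM term, and $z^0=\mathcal Au^0$.

In the first two examples, $f=0$ and $\mathcal R\equiv0$, which is also the TV of a single pixel. The only critical point is $(0,0)$, and (2.3) becomes

$$u^{k+1}=u^k+\frac{z^k-u^k}{c^kM},\qquad z^{k+1}=\frac{(d^k-1)z^k+u^{k+1}}{d^k+1}.$$

We start from $(1,1)$.

**Example 4.1** (Unbounded stepsizes). Take $M=1$ and $c^k=d^k=2^{k+1}$, so that (4.1) holds. Then

$$\min(u^{k+1},z^{k+1})\ge\frac{d^k}{d^k+1}\min(u^k,z^k).$$

The product of these factors is positive, so the iterates stay away from $(0,0)$.

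**Example 4.2** (Small preconditioner or small stepsizes). Take constant stepsizes with $cM=1/10$ and $d>5/8$. The iteration matrix $T$ satisfies

$$\det(I+T)=\frac{10-16d}{d+1}<0.$$

It therefore has two distinct real eigenvalues, one of them below $-1$. The vector $(1,1)$ is mapped to $(1,d/(d+1))$, so it is not an eigenvector, and the iterates are unbounded. The choice $(c,d,M)=(1,2,1/10)$ satisfies (4.1), and the choice $(1/10,3/4,1)$ satisfies $0<c,d<\sigma$.

**Example 4.3** ($L^0$ regularization under (4.1)). Take $\mathcal R=\|\cdot\|_0$, $\lambda=44$, $f=169$, $M=1$, $c=2/3$ and $d=2$. The $u$-step keeps $(3z^k-u^k)/2$ if its square exceeds $132$, and returns $0$ if its square is below $132$. For $z^k+u^{k+1}>0$, the $z$-step is $z^{k+1}=(13+z^k+u^{k+1})/3$. The iterates cycle:

$$(11,11)\to(0,8)\to(12,11)\to(0,8)\to\cdots.$$

## 5. Conclusions.

Under (2.4), the convergence of P³ALM follows from one inequality for a single step, a count of level crossings, and the comparison (3.5). Real geometry enters only through the finiteness property of planar sets, which makes no reference to gradients or iterations. Lemma 3.3 does not use the structure of phase retrieval, so it applies to other descent methods satisfying its hypotheses.

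We make no claim about bounded stepsizes that approach the thresholds in (2.4), or about inexact inner solves for TV. The proof in [8] does not cover these cases either. We also have not reproved the rates in [8, Corollary 4.3], which are formulated in terms of a KL exponent.

## Appendix A. Proofs.

### A.1. Proof of Lemma 3.1.

Write $w=x^{k+1}-x^k=(\xi,\eta)$, and let $h=(p,q)$ be arbitrary. Minimality in (2.3) gives

$$\lambda\mathcal R(u^{k+1}+p)-\lambda\mathcal R(u^{k+1})\ge-\langle\nabla_u\mathcal H(x^k)+c^kM\xi,\,p\rangle-\tfrac{\theta c^k}2\|p\|_M^2, \tag{A.1}$$

$$\mathcal B(z^{k+1}+q)-\mathcal B(z^{k+1})\ge-\langle\nabla_z\mathcal H(u^{k+1},z^k)+d^k\eta,\,q\rangle-\tfrac{d^k}2\|q\|^2.$$

Here (A.1) is immediate for $\theta=1$. If $\mathcal R$ is convex, apply that version to $sp$ with $0<s<1$, bound the left side by convexity, divide by $s$, and let $s\downarrow0$. This gives (A.1) with $\theta=0$.

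Since $\mathcal H$ is quadratic,

$$\mathcal H(x^{k+1}+h)-\mathcal H(x^{k+1})=\langle\nabla\mathcal H(x^{k+1}),h\rangle+\tfrac\sigma2\|q-\mathcal Ap\|^2,$$

where $\nabla_u\mathcal H=\sigma\mathcal A^*(\mathcal Au-z)$ and $\nabla_z\mathcal H=\sigma(z-\mathcal Au)$. Adding the three relations yields

$$\begin{aligned}
\mathcal G(x^{k+1}+h)-t_{k+1}\ \ge\ &\langle\sigma\mathcal A^*(\mathcal A\xi-\eta)-c^kM\xi,\,p\rangle-(d^k-\sigma)\langle\eta,q\rangle\\
&+\tfrac\sigma2\|q-\mathcal Ap\|^2-\tfrac{\theta c^k}2\|p\|_M^2-\tfrac{d^k}2\|q\|^2.
\end{aligned} \tag{A.2}$$

For $h=-w$ the terms in $\langle\eta,\mathcal A\xi\rangle$ cancel, and we obtain

$$\begin{aligned}
t_k-t_{k+1}&\ge\big(1-\tfrac\theta2\big)c^k\|\xi\|_M^2-\tfrac\sigma2\|\mathcal A\xi\|^2+\tfrac{d^k-\sigma}2\|\eta\|^2\\
&\ge\tfrac{(2-\theta)c^k-\ell\sigma}2\|\xi\|_M^2+\tfrac{d^k-\sigma}2\|\eta\|^2.
\end{aligned}$$

By (2.4) and the positive definiteness of $M$, this proves (3.1).

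Since the stepsizes are bounded, there is a $b>0$, independent of $k$, such that the right side of (A.2) is at least

$$-b\|w\|\|h\|-b\|h\|^2\ \ge\ -\tfrac a4\|w\|^2-\big(b+\tfrac{b^2}a\big)\|h\|^2.$$

Together with (3.1), this proves (3.2) with $L=b+b^2/a$. ∎

### A.2. Proof of Lemma 3.2.

It suffices to treat one coordinate $\varphi:I\to[-\rho,\rho]$ of $\gamma$. Let $\chi_\tau$ be the characteristic function of $\{t\in I:\varphi(t)>\tau\}$. By the finiteness property, this set is a union of at most $N$ intervals, with $N$ independent of $\tau$. Along the monotone sequence $\{s_k\}$, the function $\chi_\tau$ therefore changes value at most $2N$ times. Banach's level-crossing formula now gives

$$\sum_k|\varphi(s_{k+1})-\varphi(s_k)|=\int_{-\rho}^{\rho}\sum_k|\chi_\tau(s_{k+1})-\chi_\tau(s_k)|\,d\tau\le4N\rho.\qquad∎$$

### A.3. Boundedness when $\mathcal A$ is not injective.

This subsection is not needed for $M=\mathcal A^*\mathcal A$. Recall that $z^k$, $\mathcal Au^k$ and $\mathcal R(u^k)$ are bounded for $k\ge1$. We use the following observation. If $\mathcal Av=0$ and $\mathcal R(u^{k+1}+sv)\le\mathcal R(u^{k+1})$ for all real $s$, then minimality in (2.3) forces

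$$\langle M(u^{k+1}-u^k),v\rangle=0.$$

If $\mathcal R$ is a seminorm, apply this to every $v$ in the subspace $V=\{v:\mathcal Av=0,\ \mathcal R(v)=0\}$. Then $u^k-u^1$ lies in the $M$-orthogonal complement of $V$. On that complement $\|\mathcal Av\|+\mathcal R(v)$ is a norm, so $\{u^k\}$ is bounded.

If $\mathcal R=\|\cdot\|_0$, note that $u^{k+1}-u^k\to0$ by (3.1). In (A.1), choose $p$ to cancel one nonzero entry $u^{k+1}_j$. This gives

$$\lambda\le C\big(|u^{k+1}_j|+|u^{k+1}_j|^2\big),$$

with $C$ independent of $j$ and $k\ge1$. Nonzero entries thus stay away from zero, so the support of $u^k$ is a fixed set $J$ for all $k\ge k_0$. Apply the observation to $V=\{v\in\mathbb C^J:\mathcal Av=0\}$. Then $u^k-u^{k_0}$ lies in the $M$-orthogonal complement of $V$ within $\mathbb C^J$, where $\mathcal A$ is injective. Again $\{u^k\}$ is bounded. ∎
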